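# Convergence in mean of the modified Liu-Storey conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine in which averaged sense the gradients of the modified Liu-Storey (VLS) conjugate gradient method tend to zero. The objective function may be nonconvex, but it has a bounded level set and a Lipschitz gradient, and the steps satisfy the Wolfe conditions. We prove a form of the Zoutendijk condition that contains gradient norms only. It follows that the geometric mean of the first $N$ gradient norms is $O(1/\log N)$. It also follows that a gradient of small norm $t$ accounts, on average, for at most about $\log(1/t)/\log\log(1/t)$ iterations. Examples in three variables show that both results are sharp, the first for $C^r$ functions with any finite $r\ge2$, and the second for $C^\infty$ functions. Consequently, the mean with a continuous, strictly decreasing generator $\Phi$ tends to zero on every infinite run if and only if $\Phi(t)\log\log(1/t)/\log(1/t)\to+\infty$ as $t\to0$. For the power mean of order $p$, this says $p\le0$.

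**Mathematics Subject Classification (2020)** 90C26 · 90C30 · 65K05

## 1 Introduction

Conjugate gradient methods are widely used for the problem

$$\min\{f(x)\mid x\in R^n\}. \tag{1.1}$$

With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, they have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

The VLS method of Liu and Wang [1] adds a correction of Hager-Zhang type [2] to the Liu-Storey formula [3], and truncates at zero:

$$\beta_{k+1}=\max\left\{-\frac{g_{k+1}^Ty_k}{g_k^Td_k}-u\frac{\|y_k\|^2}{(g_k^Td_k)^2}\,g_{k+1}^Td_k,\ 0\right\},\qquad u>\frac14. \tag{1.3}$$

With exact line searches, it is the nonnegative Polak-Ribière-Polyak method (PRP+). For a bounded level set, a Lipschitz gradient and the general Wolfe line search, it is proved in [1] that

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.4}$$

Relation (1.4) is also the conclusion of the nonconvex theorems of Gilbert and Nocedal [4], Dai et al. [5], and Hager and Zhang [2]. Stronger conclusions are known with a specially designed line search [6], with an added restart test [7], or for strongly convex functions [8]. In the negative direction, Powell [9] showed that the untruncated PRP method can violate (1.4). Diao [10] recently gave a counterexample, with unbounded level sets, for the Hestenes-Stiefel method and arbitrary Wolfe constants.

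Relation (1.4) concerns a subsequence only. Its proof in [1], following [2], estimates products of consecutive steps by the arithmetic-geometric mean inequality, after replacing every gradient norm by a fixed bound. This suggests keeping the gradient norms in the product, and asking *which means of $\|g_1\|,\dots,\|g_N\|$ must tend to zero*. We have not found this question in the literature.

For a continuous, strictly decreasing function $\Phi:(0,\infty)\to R$, define the quasi-arithmetic mean

$$M_\Phi(N)=\Phi^{-1}\Big(\frac1N\sum_{k=1}^N\Phi(\|g_k\|)\Big). \tag{1.5}$$

The choice $\Phi=-\log$ gives the geometric mean $G_N$. Under the assumptions of [1], we prove that $G_N=O(1/\log N)$, and that this order cannot be improved. We also prove that $M_\Phi(N)\to0$ on all infinite runs if and only if

$$\lim_{t\to0^+}\Phi(t)\,\frac{\log\log(1/t)}{\log(1/t)}=+\infty. \tag{1.6}$$

Both results reflect one fact: small gradients may be rare, but then they must be factorially small.

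Section 2 gives the algorithm and estimates for its search angles. Section 3 proves the convergence results. Section 4 constructs the examples and proves the criterion (1.6).

## 2 The descent property and the search angles

Fix $u>1/4$, $0<\delta<\sigma_1<1$ and $0\le\sigma_2\le+\infty$. The value $\sigma_2=+\infty$ gives the standard Wolfe conditions.

**Algorithm 2.1** (VLS method [1], with zero stopping tolerance):

Step 1: Choose $x_1\in R^n$, and put $d_1=-g_1$, $k=1$.

Step 2: Stop if $g_k=0$. Otherwise find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.1}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k. \tag{2.2}$$

Step 3: Compute $d_{k+1}$ from (1.2)-(1.3), increase $k$ by one, and return to Step 2.

A *run* will mean an infinite sequence generated by this algorithm, so that $g_k\ne0$ for all $k$.

**Assumption (H):**

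(i) The set $\Omega=\{x\mid f(x)\le f(x_1)\}$ is bounded.

(ii) The function $f$ is continuously differentiable, and $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'$ in a neighborhood of $\Omega$.

Let $\xi$ be the diameter of $\Omega$ and let $f_*=\min_\Omega f$. We write

$$s_k=x_{k+1}-x_k,\qquad D_k=-g_k^Td_k,\qquad c=1-\frac1{4u}.$$

The first inequality of the next lemma is Lemma 2.1 of [1]. The second uses the fact that a large correction term in (1.3) also makes $D_{k+1}$ large.

**Lemma 2.1** On every run, for all $k\ge1$,

$$D_k\ge c\|g_k\|^2,\qquad \|g_{k+1}\|\beta_{k+1}D_k\le\frac{1+\sqrt u}{c}\,D_{k+1}\|y_k\|. \tag{2.3}$$

**Proof.** We have $D_1=\|g_1\|^2$. Suppose that $D_k>0$, and put $\theta=g_{k+1}^Td_k/g_k^Td_k$. Then

$$\beta_{k+1}D_k=\max\{g_{k+1}^Ty_k+u\theta\|y_k\|^2,0\},\qquad D_{k+1}=\|g_{k+1}\|^2+\theta\beta_{k+1}D_k.$$

The case $\beta_{k+1}=0$ is immediate. Otherwise let $X=\|g_{k+1}\|$ and $Y=\sqrt u\,|\theta|\,\|y_k\|$. Completing the square in either variable gives

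$$D_{k+1}\ge X^2-XY/\sqrt u+Y^2\ge c\max\{X^2,Y^2\}.$$

Also, $\|g_{k+1}\|\beta_{k+1}D_k\le(X^2+\sqrt u\,XY)\|y_k\|$. Both claims follow by induction. □

Define

$$e_k=\frac{d_k}{\|d_k\|},\qquad z_k=\frac{D_k}{\|d_k\|},\qquad \tau_k=\frac{z_k}{\|g_k\|}.$$

Thus $\tau_k$ is the cosine of the angle between $d_k$ and $-g_k$, and $\tau_1=1$. We use the constants

$$Z=\frac{4L(f(x_1)-f_*)}{\delta(1-\sigma_1)},\qquad K=\frac Lc\Big(1+\sqrt u+\frac1{1-\sigma_1}\Big),\qquad A=4K\xi\Big(1+\frac2c\Big).$$

Below, (2.4) is the Zoutendijk condition [11], and (2.6) is a quantitative form of the argument on slowly turning directions in [4].

**Lemma 2.2** Suppose Assumption (H) holds. Every run satisfies

$$\sum_{k\ge1}z_k^2\le Z/4, \tag{2.4}$$

$$z_k/\tau_{k+1}\le K\|s_k\|, \tag{2.5}$$

$$\sum_{i=a}^k\|s_i\|\le\xi\Big(1+\frac2c\sum_{i=a+1}^k\tau_i\Big)\qquad(1\le a\le k). \tag{2.6}$$

**Proof.** All iterates lie in $\Omega$. The left inequality in (2.2) gives

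$$(1-\sigma_1)z_k\le e_k^Ty_k\le\|y_k\|\le L\|s_k\|. \tag{2.7}$$

Hence $f(x_k)-f(x_{k+1})\ge\delta z_k\|s_k\|\ge\delta(1-\sigma_1)z_k^2/L$, and summation gives (2.4).

By (1.2) and (2.3),

$$\frac{z_k}{\tau_{k+1}}=\frac{z_k\|g_{k+1}\|\|d_{k+1}\|}{D_{k+1}}\le\frac{z_k\|g_{k+1}\|^2+\|g_{k+1}\|\beta_{k+1}D_k}{D_{k+1}}\le\frac{z_k+(1+\sqrt u)\|y_k\|}{c}.$$

Together with (2.7), this proves (2.5).

For $i\ge2$, put $t=\beta_i\|d_{i-1}\|/\|d_i\|\ge0$. Then

$$|1-t|\le\|e_i-te_{i-1}\|=\|g_i\|/\|d_i\|\le\tau_i/c,$$

so $\|e_i-e_{i-1}\|\le2\tau_i/c$. Summation by parts gives

$$\sum_{i=a}^k\|s_i\|=e_k^T(x_{k+1}-x_a)-\sum_{i=a+1}^k(e_i-e_{i-1})^T(x_i-x_a),$$

and (2.6) follows. □

## 3 Convergence in mean of the modified method

For steepest descent, (2.4) says that $\sum\|g_k\|^2<\infty$. The next theorem is the corresponding statement for the VLS method. A single gradient norm is replaced by a weighted product of recent ones.

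**Theorem 3.1** Suppose Assumption (H) holds. For a run of Algorithm 2.1, define

$$F_k=\min_{1\le m\le k}\ \frac{m!}{A^{m-1}}\prod_{i=k-m+1}^k\|g_i\|.$$

Then

$$\sum_{k\ge1}F_k^2\le Z. \tag{3.1}$$

**Proof.** By (2.4), it suffices to prove that $F_k\le2z_k$. Let $m$ be the smallest integer in $[1,k]$ such that $\tau_{k-m+1}\ge2^{-m}$. It exists because $\tau_1=1$. If $m=1$, then $F_k\le\|g_k\|\le2z_k$.

Let $m\ge2$, and put $a=k-m+1$. By minimality,

$$\sum_{i=a+1}^k\tau_i<\sum_{i=1}^{m-1}2^{-i}<1.$$

Thus (2.6) gives $K\sum_{i=a}^k\|s_i\|\le A/4$. From (2.5) and the arithmetic-geometric mean inequality,

$$\prod_{i=a}^k\|g_i\|=\frac{z_k}{\tau_a}\prod_{i=a}^{k-1}\frac{z_i}{\tau_{i+1}}\le2^mz_k\Big(\frac{A}{4(m-1)}\Big)^{m-1}=\frac{2z_kA^{m-1}}{(2m-2)^{m-1}}.$$

Since $m!\le m^{m-1}\le(2m-2)^{m-1}$, we obtain $F_k\le2z_k$. □

For a given $N$, remove from $\{1,\dots,N\}$ a final block of indices that attains $F_N$, and repeat with the remaining indices. This partitions $\{1,\dots,N\}$ into blocks of consecutive integers. A block $I$ of length $m$ with last index $l$ satisfies

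$$\prod_{i\in I}\|g_i\|=\frac{A^{m-1}}{m!}F_l. \tag{3.2}$$

**Theorem 3.2** Suppose Assumption (H) holds. On every run, for all $N>Z/A^2$,

$$G_N=\Big(\prod_{k=1}^N\|g_k\|\Big)^{1/N}\le\frac{3A}{\log(A^2N/Z)}. \tag{3.3}$$

**Proof.** Let the partition have $J$ blocks, with lengths $m_j$ and last indices $l_j$. The $l_j$ are distinct, so (3.1) and the arithmetic-geometric mean inequality give $\prod_jF_{l_j}\le(Z/J)^{J/2}$. The inequality $m!\ge(m/e)^m$ and the convexity of $m\log m$ give $\prod_jm_j!\ge(N/(eJ))^N$. Multiplying (3.2) over all blocks, we get

$$G_N^N\le\Big(\frac{eAJ}{N}\Big)^N\Big(\frac Z{A^2J}\Big)^{J/2}.$$

Put $t=J/N$ and $T=\log(A^2N/Z)>0$. Then

$$G_N\le eA\cdot t^{-t/2}\cdot te^{-tT/2}\le eA\cdot e^{1/(2e)}\cdot\frac2{eT}<\frac{3A}T.\qquad\square$$

To measure a small gradient, we use the inverse factorial

$$\Lambda(t)=\#\{m\ge1\mid m!\le1/t\}.$$

This function is nonincreasing. By Stirling's formula,

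$$\Lambda(t)\sim\frac{\log(1/t)}{\log\log(1/t)}\qquad(t\to0^+). \tag{3.4}$$

**Theorem 3.3** Suppose Assumption (H) holds. On every run, for every $\varepsilon>0$,

$$\liminf_{N\to\infty}\ \frac1N\sum_{k\le N,\ \|g_k\|<\varepsilon}\Lambda(\|g_k\|)\ \ge\ 1. \tag{3.5}$$

**Proof.** Fix $\vartheta\in(0,1)$. The function $\Psi(T)=T/\log T$ is increasing and unbounded on $[e,\infty)$, and $\Psi(\vartheta m\log m)/m\to\vartheta$. Hence there is $T_0\ge e$ such that

$$\Psi(\vartheta m\log m+T_0)\ge\vartheta^2m\qquad\text{for all }m\ge1.$$

Reducing $\varepsilon$ can only reduce the sum in (3.5). So we may assume that $\varepsilon<e^{-e}$, and that $\Lambda(t)\ge\vartheta\Psi(\log(1/t))$ for $t<\varepsilon$.

Take a block $I$ of the partition, with length $m$ and last index $l$. Let

$$I'=\{i\in I\mid\|g_i\|<\varepsilon\},\qquad T=\sum_{i\in I'}\log(1/\|g_i\|).$$

The product in (3.2) is at least $\varepsilon^me^{-T}$. Therefore

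$$T\ge\log m!-(m-1)\log A+m\log\varepsilon-\log F_l.$$

The sum of the first three terms, minus $\vartheta m\log m$, is bounded below in $m$. Also, $F_l\to0$ by (3.1). Thus there is $l_0$, independent of $N$ and $m$, such that $T\ge\vartheta m\log m+T_0$ whenever $l\ge l_0$.

For such a block, $I'$ is nonempty and every term of $T$ lies in $[e,T]$. It follows that

$$\sum_{i\in I'}\Lambda(\|g_i\|)\ge\vartheta\sum_{i\in I'}\frac{\log(1/\|g_i\|)}{\log T}=\vartheta\Psi(T)\ge\vartheta^3m.$$

The other blocks contain fewer than $l_0$ indices altogether. So the sum in (3.5) is at least $\vartheta^3(N-l_0)$. Let $N\to\infty$ and then $\vartheta\to1$. □

The constant 1 in (3.5) depends neither on $f$ nor on the parameters of the algorithm.

**Corollary 3.1** Suppose Assumption (H) holds. For a run and a fixed $\varepsilon>0$, let $J_N$ count the indices $k\le N$ with $\|g_k\|<\varepsilon$. If $J_N/N\to0$, then

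$$\min_{k\le N}\|g_k\|\le\exp\Big(-(1-o(1))\frac N{J_N}\log\frac N{J_N}\Big).$$

**Proof.** Call the minimum $t_N$. By (3.5), $\Lambda(t_N)\ge(1-o(1))N/J_N$. For large $N$, we have $t_N\le1/\Lambda(t_N)!$, and Stirling's formula applies. □

**Remark 3.1** With other constants $A$ and $Z$, this section applies under Assumption (H) to any method (1.2) with Wolfe steps for which, with some $c,C>0$,

$$D_k\ge c\|g_k\|^2,\qquad 0\le\beta_{k+1}\le C\|g_{k+1}\|\|y_k\|/\|g_k\|^2.$$

Indeed, redefine $\tau_k=\|g_k\|/\|d_k\|$ and $z_k=\tau_k\|g_k\|$. Then $\tau_1=1$, $z_k\le D_k/(c\|d_k\|)$, $\|e_k-e_{k-1}\|\le2\tau_k$, and $z_k/\tau_{k+1}\le z_k+C\|y_k\|$. These give Lemma 2.2 with other constants. In particular, PRP+ and the nonnegative Hestenes-Stiefel method are covered when sufficient descent holds, as is assumed in [4].

## 4 Sharpness results

We first prescribe the iterates and gradients, and then fit a function to them. This approach is used in [9] and [12]. Quadratic models at the iterates, joined along tubes, are used in [10]. Here the iterates follow a square spiral, with a small gradient at each corner and large gradients along the sides.

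**Lemma 4.1** Let $r\in\{2,3,\dots,\infty\}$. Let $2\le m_1\le m_2\le\cdots$ be integers, and let $\lambda_j>0$ satisfy

$$\sum_{j\ge1}(j^2m_{j+2})^{\nu+2}\lambda_j<\infty\qquad\text{for every finite integer }0\le\nu\le r. \tag{4.1}$$

Put $k_1=1$ and $k_{j+1}=k_j+m_j$. For every sufficiently small $\kappa\in(0,1)$, there are a function $f\in C^r(R^3)$, equal to $\|x\|^2$ outside a ball, and a run of Algorithm 2.1 with

$$\|g_{k_j}\|=\eta_j:=\kappa\lambda_j(2m_j)^{-m_j},\qquad\|g_{k_j+i}\|=1+\frac i{m_j}\quad(1\le i<m_j). \tag{4.2}$$

Each step ends at the first stationary point of $f$ along the search ray, which is a strict local minimizer on that ray. The same run is admissible for all $u,\delta,\sigma_1,\sigma_2$.

**Proof.** Let $\gamma_k$ denote the norms prescribed in (4.2). Put $I_j=\{k_j,\dots,k_{j+1}-1\}$, and call the indices $k_j$ *corners*. Take $\kappa$ so small that $\kappa\lambda_j\le1/2$ for all $j$.

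*Step 1: Gradients and directions.* Let

$$U=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad W(\omega)=\begin{pmatrix}\cos\omega&0&\sin\omega\\0&1&0\\-\sin\omega&0&\cos\omega\end{pmatrix}.$$

We construct $g_k$, $d_k$ and orthogonal matrices $Q_k=[e_k,b_k,v_k]$ such that

$$d_k=\|d_k\|e_k,\qquad g_{k+1}^Te_k=0,\qquad g_k=-z_ke_k+h_kv_k,\quad h_k=\sqrt{\gamma_k^2-z_k^2}. \tag{4.3}$$

Under these relations, $D_k=\gamma_k^2$, and (1.3) becomes

$$\beta_{k+1}\|d_k\|=\max\{g_{k+1}^Ty_k,0\}/z_k.$$

Start with $Q_1$ equal to the identity, $g_1=-\eta_1e_1$, $d_1=-g_1$ and $\omega_1=0$. Now let $k\in I_j$.

If $k+1$ is not a corner, set $g_{k+1}=\gamma_{k+1}v_k$. Then $g_{k+1}^Ty_k=\gamma_{k+1}(\gamma_{k+1}-h_k)$. Here $\gamma_{k+1}-h_k\ge1/m_j$, because $h_k=0$ at a corner and $h_k\le\gamma_k$ otherwise. Hence (4.3) is preserved by

$$Q_{k+1}=Q_kW(\omega_{k+1}),\qquad\omega_{k+1}=\arctan\frac{z_k}{\gamma_{k+1}-h_k}\le m_jz_k.$$

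Moreover, $z_{k+1}=\gamma_{k+1}\sin\omega_{k+1}\le2m_jz_k$. Since $z_{k_j}=\eta_j$, we get

$$z_{k_j+i}\le(2m_j)^i\eta_j\quad(0\le i<m_j),\qquad\sum_{k\in I_j}z_k\le\kappa\lambda_j. \tag{4.4}$$

If $k+1$ is a corner, then $k$ is not, and (4.4) gives $h_k\ge1/2$. Set

$$\omega_{k+1}=\arcsin\frac{\eta_{j+1}}{h_k},\qquad Q_{k+1}=Q_kUW(\omega_{k+1}),\qquad g_{k+1}=-\eta_{j+1}e_{k+1}.$$

Then $e_{k+1}=b_k\cos\omega_{k+1}-v_k\sin\omega_{k+1}$. Thus $g_{k+1}^Te_k=0$ and $g_{k+1}^Tg_k=\eta_{j+1}^2$. It follows that $\beta_{k+1}=0$, and (4.3) is again preserved. In this case $\omega_{k+1}\le\pi\eta_{j+1}\le\kappa\lambda_{j+1}$.

The two cases give $\sum_{k\in I_j}\omega_k\le2\kappa\lambda_j$. In the sequence of matrices $Q_kU^{-j}$, where $k\in I_j$, the terms with indices $k$ and $k+1$ differ in norm by at most $\omega_{k+1}$. So the sequence converges. After one orthogonal change of coordinates, its limit is the identity, and

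$$\|Q_k-U^j\|\le2\kappa\sum_{i\ge j}\lambda_i\qquad(k\in I_j). \tag{4.5}$$

*Step 2: Iterates.* Put $w_j=3+1/(j+1)$ for $j\ge0$. The sides

$$\Gamma_j=\{U^j(t,-w_j,0)^T\mid-w_{j-1}\le t\le w_{j+1}\},\qquad j\ge1,$$

join to form a square spiral, and each has length less than 8. Place on it the points

$$\bar x_{k_j}=U^j(-w_{j-1},-w_j,0)^T,\qquad\bar x_{k_j+i}=U^j(i/m_j,-w_j,0)^T\quad(1\le i<m_j).$$

For $k\in I_j$, we have $\bar x_{k+1}-\bar x_k=l_k\bar e_k$, where $\bar e_k=U^j(1,0,0)^T$ and $1/m_j\le l_k\le5$. Define

$$x_k=\bar x_k-\sum_{i\ge k}l_i(e_i-\bar e_i),\qquad f_k=\sum_{i\ge k}l_iz_i,\qquad E_j=\kappa\sum_{i\ge j}i\lambda_i.$$

Then $x_{k+1}-x_k=l_ke_k$. By (4.4) and (4.5),

$$\|x_k-\bar x_k\|\le16E_j,\qquad0<f_k\le5E_j\qquad(k\in I_j). \tag{4.6}$$

Changing the order of summation and using (4.1), we obtain

$$\sum_j(j^2m_{j+2})^{\nu+1}E_j<\infty\qquad\text{for every finite }\nu\le r. \tag{4.7}$$

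Let $\rho_j=1/(10(j+5)^2m_j)$. Since $E_j$ is proportional to $\kappa$, (4.7) allows us to require $16E_j\le\rho_{j+2}/10$ for all $j$. We claim that, for $k\in I_j$:

(a) $x_k$ has distance greater than $4\rho_j$ from every segment $[x_i,x_{i+1}]$ with $i\ne k-1,k$.

(b) If $\rho_{j+1}\le t\le l_k-\rho_{j+1}$, then $x_k+te_k$ has distance greater than $\rho_{j+1}/2$ from every segment $[x_i,x_{i+1}]$ with $i\ne k$.

First consider segments on the same side or an adjacent side. On the spiral, they are collinear with $\Gamma_j$ or perpendicular to it. The distances corresponding to (a) and (b) are therefore at least $1/m_j$ and $\rho_{j+1}$. By (4.6), passing to the points $x_i$ changes them by at most $\rho_{j+1}/5$.

Next, if $j'\ge j+2$, the second coordinate on $U^{-j}\Gamma_{j'}$ is at least $-w_{j+4}$. Hence

$$\operatorname{dist}(\Gamma_j,\Gamma_{j'})\ge w_j-w_{j+4}\ge80\rho_j.$$

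This distance changes by at most $\rho_j/5$. Applying this bound with the smaller of the two side indices completes the proof of (a) and (b).

*Step 3: The function near the iterates.* Choose $B\in C^\infty(R^3)$, independent of the third coordinate, such that

$$B(U^j(t,t',0)^T)=1+t\qquad(-1\le t\le2,\ \ -4\le t'\le-5/2,\ \ j=0,1,2,3),$$

and $B=0$ wherever the first two coordinates both have modulus at least $5/2$. These requirements concern disjoint closed sets, so $B$ exists. Let $\bar v=(0,0,1)^T$. Fix $\bar f\in C^\infty(R^3)$ equal to $B(x)\bar v^Tx$ for $\|x\|\le8$, and to $\|x\|^2$ for $\|x\|\ge10$.

The function $\bar f$ vanishes on the spiral. For $\|\zeta\|\le1/2$, we have $\bar f(\bar x_k+\zeta)=0$ if $k$ is a corner, and otherwise

$$\bar f(\bar x_k+\zeta)=\gamma_k\bar v^T\zeta+(\bar e_k^T\zeta)(\bar v^T\zeta).$$

For $k\ge2$, put $\mu_k=\min\{z_{k-1},z_k\}/20$. Define the quadratics

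$$P_k(x_k+\zeta)=f_k+g_k^T\zeta+\mu_k(e_{k-1}^T\zeta)^2+(e_{k-1}^T\zeta)(v_{k-1}^T\zeta).$$

The last term is omitted at corners, and the last two are omitted for $k=1$. Fix $\chi\in C^\infty(R^3)$ with $\chi(\zeta)=1$ for $\|\zeta\|\le1$ and $\chi(\zeta)=0$ for $\|\zeta\|\ge2$. Set

$$\hat f(x)=\bar f(x)+\sum_j\sum_{k\in I_j}\chi\Big(\frac{x-x_k}{\rho_j}\Big)\big(P_k(x)-\bar f(x)\big). \tag{4.8}$$

By (a), the terms of the sum have disjoint supports. By (4.4)-(4.6), on the $k$th support $P_k-\bar f$ is a quadratic with coefficients $O(E_j)$. So the $k$th term has $C^\nu$ norm $O(E_j\rho_j^{-\nu})$. Here and below, the implied constants are independent of $j$ and $k$.

By (4.7), the series converges in $C^\nu$ for every finite $\nu\le r$. Also, $\hat f=P_k$ within distance $\rho_j$ of $x_k$.

*Step 4: The function along the steps.* Fix $k\in I_j$ and let $0\le t\le l_k$. By Step 1,

$$p(t):=P_k(x_k+te_k)=f_k-z_kt+a_kt^2,$$

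$$q(t):=P_{k+1}(x_k+te_k)=f_k-l_kz_k+\mu_{k+1}(l_k-t)^2.$$

Here $a_k=0$ at a corner, and $a_k=\mu_k\cos^2\omega_k-\cos\omega_k\sin\omega_k$ otherwise. In the latter case $\sin\omega_k=z_k/\gamma_k\le z_k$. Hence $-z_k\le a_k\le z_k/20$ in both cases.

Since $l_k\le5$, both $p'$ and $q'$ are negative on $[0,l_k)$. For $t\le l_k/4$, we also have

$$q(t)\le f_k-\tfrac34l_kz_k<f_k-\tfrac9{16}l_kz_k\le p(t).$$

Fix a smooth nondecreasing function $S$ that equals 0 on $(-\infty,1/8]$ and 1 on $[1/4,\infty)$. The preceding inequalities show that

$$\phi_k(t)=(1-S(t/l_k))\,p(t)+S(t/l_k)\,q(t)$$

satisfies $\phi_k'<0$ on $[0,l_k)$.

Let $\psi_k(t)=\phi_k(t)-\hat f(x_k+te_k)$. This function vanishes within distance $\rho_{j+1}$ of both ends of $[0,l_k]$, and we extend it by zero. Its derivative of order $i\ge0$ is $O(E_j\rho_{j+1}^{-i})$, for three reasons:

- The coefficients of $p$ and $q$ are $O(E_j)$, and $l_k\ge\rho_{j+1}$.
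- By (a), only the terms $k$ and $k+1$ of the sum in (4.8) meet the segment.
- Since $\bar f(\bar x_k+t\bar e_k)=0$, (4.5) and (4.6) show that $\bar f(x_k+te_k)$ and its derivatives in $t$ are $O(E_j)$.

Let $\Pi_k$ be the orthogonal projection onto $e_k^\perp$. Define

$$f(x)=\hat f(x)+\sum_j\sum_{k\in I_j}\psi_k\big(e_k^T(x-x_k)\big)\,\chi\Big(\frac{4\Pi_k(x-x_k)}{\rho_{j+1}}\Big).$$

The $k$th term has $C^\nu$ norm $O(E_j\rho_{j+1}^{-\nu})$. Thus $f\in C^r(R^3)$ by (4.7), and $f(x)=\|x\|^2$ for $\|x\|\ge10$.

By (b), the $k$th term vanishes on every other segment. Therefore $f(x_k+te_k)=\phi_k(t)$ on $[0,l_k]$. None of the new supports contains an iterate, and by (a) only the two adjacent ones come within distance $\rho_j$ of $x_k$. So $f=P_k$ near $x_k$, and $\nabla f(x_k)=g_k$.

It follows that $\alpha_k=l_k/\|d_k\|$ gives the first stationary point along the ray. It is a strict local minimizer there, because $\mu_{k+1}>0$. Finally,

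$$f(x_{k+1})=f(x_k)+\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k=0,$$

so (2.1) and (2.2) hold for all admissible parameters. □

These functions satisfy Assumption (H), since they are $C^2$ and equal $\|x\|^2$ outside a ball. As $g_{k+1}^Ty_k\ge0$ throughout, the PRP, Hestenes-Stiefel and Liu-Storey methods generate the same runs.

**Theorem 4.1**

(i) For each finite $r\ge2$, there are $f\in C^r(R^3)$ satisfying Assumption (H), a run, and a constant $c_1>0$ such that $G_N\ge c_1/\log N$ for all $N\ge2$.

(ii) There are $f\in C^\infty(R^3)$ satisfying Assumption (H) and a run with the following properties. Only $O(\sqrt N)$ of the first $N$ gradient norms are less than 1. For every $\varepsilon\in(0,1]$, the average in (3.5) converges to 1. For some $c_2>0$ and infinitely many $k$,

$$m!\prod_{i=k-m+1}^k\|g_i\|\ge c_2^m\qquad\text{for all }1\le m\le k. \tag{4.9}$$

Thus the order in (3.3) and the constant in (3.5) are optimal, and the weight $m!$ in Theorem 3.1 is optimal up to a geometric factor.

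**Proof.** (i) Take $m_j=\lceil\log(j+2)\rceil$ and $\lambda_j=j^{-2r-6}$, which satisfy (4.1). Since $j\le e^{m_j}$, we have

$$\eta_j\ge(c_0/m_j)^{m_j}, \tag{4.10}$$

where $c_0=\kappa e^{-2r-6}/2<1$. If $N\in I_J$, then

$$G_N\ge\Big(\prod_{j\le J}\eta_j\Big)^{1/N}\ge(c_0/m_J)^{1+m_J/N}.$$

As $m_J\le1+\log(N+2)$, the claim follows.

(ii) Take $m_j=j+1$ and $\lambda_j=2^{-j}$, which satisfy (4.1) with $r=\infty$. The numbers $\eta_j$ decrease to zero, and $\log(1/\eta_j)\sim j\log j$. Hence

$$\Lambda(\eta_j)\sim j,\qquad N\sim J^2/2\quad\text{for }N\in I_J. \tag{4.11}$$

This proves the first two properties.

Inequality (4.10) now holds with $c_0=\kappa/4$. Let $k$ be the last index of some $I_J$. If $\{k-m+1,\dots,k\}$ contains $k_j$, it contains all of $I_j$. The product in (4.9) is therefore at least $(c_0/m)^m$, and (4.9) holds with $c_2=c_0/e$. □

We can now answer the question of Section 1. One run suffices to test all means.

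**Theorem 4.2** Fix the parameters of Algorithm 2.1, and let $\Phi:(0,\infty)\to R$ be continuous and strictly decreasing. The following statements are equivalent:

(i) $M_\Phi(N)\to0$ on every run, in every dimension, for which Assumption (H) holds.

(ii) $M_\Phi(N)\to0$ on the run constructed for Theorem 4.1(ii).

(iii) Condition (1.6) holds.

**Proof.** Clearly (i) implies (ii). By (3.4), statement (iii) means that $\Phi(t)/\Lambda(t)\to+\infty$ as $t\to0^+$.

Assume (iii), and let $\bar\gamma=\max_\Omega\|\nabla f\|$. Given $C>0$, choose $\varepsilon$ such that $\Phi\ge C\Lambda$ on $(0,\varepsilon)$. Theorem 3.3 gives

$$\liminf_{N\to\infty}\Phi(M_\Phi(N))\ge C-|\Phi(\bar\gamma)|.$$

Since $C$ is arbitrary, $\Phi(M_\Phi(N))\to+\infty$. Hence $M_\Phi(N)\to0$, which proves (i).

Now suppose that (iii) fails, and consider the run in (ii). Its corners have density zero, and its other gradient norms exceed 1. If $\Phi$ is bounded above, then $\Phi(M_\Phi(N))\le\Phi(1)+o(1)$. So $M_\Phi(N)>1/2$ for large $N$, and (ii) fails.

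It remains to treat the case $\Phi(0^+)=+\infty$. There are $C>0$ and arbitrarily small $t$ with $\Phi(t)\le C\Lambda(t)$. For such a $t$, choose $J$ with $\eta_{J+1}<t\le\eta_J$, and put $N=k_{J+1}-1$. For every $j\le J$,

$$\Phi(\eta_j)\le\Phi(t)\le C\Lambda(\eta_{J+1}).$$

By (4.11), as $t\to0$ through these values,

$$\Phi(M_\Phi(N))\le|\Phi(1)|+\frac{CJ\Lambda(\eta_{J+1})}N=|\Phi(1)|+2C+o(1).$$

Thus $\Phi(M_\Phi(N))$ is bounded above along a sequence $N\to\infty$, and (ii) fails again. □

Take $\Phi(t)=t^p$ for $p<0$, $\Phi(t)=-\log t$ for $p=0$, and $\Phi(t)=-t^p$ for $p>0$. Theorem 4.2 then shows that, under Assumption (H), the power mean of order $p$ tends to zero on every run exactly when $p\le0$. We do not determine the optimal rates for $p<0$, or whether the order $1/\log N$ is attained by a $C^\infty$ function.
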